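\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\INR}{\mathrm{INR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\half}{\tfrac12}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bj}{\mathbf{j}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{The Least Cooperation Rate for the Secure Corner Point of the Gaussian Z Interference Channel: An Exact Formula Outside Two Intervals of Interference Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the $2$-user Gaussian Z interference channel (Z-IC) with a rate-limited link from the interfering transmitter to the other transmitter. With an unlimited link, the interfered user can keep its interference-free capacity while the interferer sends a confidential message. This paper asks for the least link rate that attains the same corner point. The setting is weak secrecy with $0<\INR<\SNR(1+\SNR)$; above this range the confidential rate at the corner is zero. The link rate
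\[
\half\log(1+\SNR)-\half\log^+\frac{\SNR\cdot\INR}{(1+\SNR)^2}
\]
is shown to suffice, by forwarding only a lattice coset of the interfering codeword. A converse for arbitrary codes shows that this rate is necessary whenever $\INR\le\SNR$. The link must then be as fast as the interferer's own channel, however weak the interference is, whereas the linear deterministic model predicts about $\half\log\INR$. For $\SNR\ge12$ the rate is also necessary whenever $\SNR+5\le\INR\le\SNR^2+\SNR-4$, so the lattice scheme is exactly optimal at finite SNR. In all remaining cases it is necessary to within $\half\log(1+1/\SNR)$. The theorems are proved for unequal direct gains. They apply equally to the link rate that makes the channel interference-free when secrecy is not required.
\end{abstract}

\section{Introduction}
A backhaul link between two base stations allows one of them to precode against the other's signal. Suppose that a femtocell is admitted only if a nearby macro user loses no rate, and that the femtocell's data must be hidden from that user. An unlimited link supports a certain best confidential rate under these conditions. A designer would like to know the slowest link that does equally well.

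The model for this situation is the Z interference channel (Z-IC) with unidirectional transmitter cooperation and a secrecy constraint, studied by Mohapatra, Murthy and Lee \cite{MML-outer,MML}. In its linear deterministic version, the answer can be read off their capacity region. The present paper poses the question for the Gaussian channel, where constant-gap approximations of the region cannot answer it.

\subsection{Prior works}
The Z-IC with secrecy and no cooperation was studied in \cite{LYT}. For a rate-limited link, \cite{MML-outer,MML} determine the deterministic region, give Gaussian inner and outer bounds, and find the Gaussian secure sum capacity within $2$ bits under weak/moderate interference. Without secrecy, conferencing transmitters are treated to within constant gaps in \cite{BMK,WT}. It is noted in \cite{BMK} that a link as fast as the interferer's message provides full cooperation. Under very strong interference, no link is needed for reliability \cite{Carleial}.

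Full knowledge of the interference removes its effect \cite{Costa}, and the resulting leakage about an i.i.d.\ Gaussian interference is given in \cite{MS}. Rate-limited descriptions of an i.i.d.\ state are considered in \cite{RSS}. The lattice precoder of \cite{ESZ} depends on the scaled interference only through its coset, and the scheme below is built on this property. Related lattice schemes appear in \cite{PZEK,HC}.

The converse borrows from work on the corner points of the non-cooperative channel: the continuity of entropy proved by Polyanskiy and Wu \cite{PW}, the notion of an almost Gaussian vector \cite{Rioul}, and the study of optimal codes through their minimum mean-square error (MMSE) \cite{BPS}. It also uses artificial channel outputs, in the spirit of the auxiliary receivers of Gohari and Nair \cite{GN}. None of these works determines the link rate sought here.

\subsection{Contributions}
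The results concern nonzero interference below the very strong threshold.
\begin{enumerate}
\item A link rate $\Gamma$, given in \eqref{eq:Gamma}, is shown to attain the corner point of unlimited cooperation (Theorems~\ref{th:corner} and \ref{th:ach}).
\item The main result is that no code attains this point with a slower link, under either of two explicit conditions (Theorems~\ref{th:weak} and \ref{th:high}). For the symmetric channel, the first covers the whole weak/moderate interference regime. When $\SNR\ge12$, the second covers the rest, apart from two intervals of INR of lengths at most $5$ and $4$.
\item When neither condition holds, the least link rate is located within $\half\log(1+1/\SNR)$ (Theorem~\ref{th:all}). Its exact value there remains open.
\end{enumerate}

\textit{Notation:} Boldface letters are vectors in $\mathbb R^N$. Logarithms are natural, except in Sec.~\ref{sec:num}, and $\log^+=\max\{\log,0\}$. The vectors $\bz,\bz',\bz_0,\bz_1,\bz_2$ are standard Gaussian, independent of each other and of the messages and inputs. Also, $\mmse(\bd|\omega)=\E\|\bd-\E[\bd|\omega]\|^2$.

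\textit{Organization:} Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:ach} gives the corner point and the scheme, and Sec.~\ref{sec:conv} the lower bounds. Examples and conclusions follow in Secs.~\ref{sec:num} and \ref{sec:concl}. Proofs are in the Appendices.

\section{System Model}\label{sec:model}
Let $\bx$ and $\bs$ be the signals of transmitters $1$ and $2$ as they arrive at receiver $1$. After the output of receiver $2$ is rescaled, the channel is
\begin{equation}
\by_1=\bx+\bs+\bz_1,\qquad \by_2=\bs+\sqrt\tau\,\bz_2,\qquad \tau\triangleq Q/P_2,
\end{equation}
with $\E\|\bx\|^2\le NP_1$ and $\E\|\bs\|^2\le NQ$. Here $P_1,P_2>0$ are the SNRs of the direct links and $Q>0$ is the INR. The \emph{symmetric} channel of \cite{MML-outer} has $P_1=P_2=\SNR$.

The messages $W_1,W_2$ are independent and uniform. From $W_2$ and private randomness, transmitter $2$ produces $\bs$ and a link message $v$ with at most $e^{NC_G}$ values. Transmitter $1$ produces $\bx$ from $(W_1,v)$ and its own private randomness. A pair $(R_1,R_2)$ is achievable if some sequence of codes has rates tending to it, vanishing error probabilities, and $I(W_2;\by_1)=o(N)$. The link in \cite{MML-outer} is causal. This makes no difference: the converses allow $v$ to be known in advance, and the scheme can send $v$ one block early.

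The following quantities are used throughout:
\begin{equation}
C_i\triangleq\half\log(1+P_i),\qquad \beta\triangleq\frac{P_1}{1+P_1},\qquad q\triangleq\frac{\beta^2Q}{P_1}=\frac{P_1Q}{(1+P_1)^2}.
\end{equation}
Thus $\beta$ is Costa's scaling factor, and $q$ is the power of $\beta\bs$ relative to that of $\bx$.

\section{The Corner Point and an Achievable Link Rate}\label{sec:ach}
When user $1$ operates at capacity, its signal hides $W_2$ no better than independent Gaussian noise would. This fixes the point of interest.

\begin{theorem}\label{th:corner}
For every $C_G$, if $(C_1,R_2)$ is achievable, then
\begin{equation}
R_2\le R^*\triangleq\half\log^+\frac{(1+P_1)(1+P_2)}{1+P_1+Q}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:corner}.
\end{IEEEproof}

The rate $R^*$ is zero when $Q\ge P_2(1+P_1)$. From now on, assume
\begin{equation}\label{eq:range}
0<Q<P_2(1+P_1).
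\end{equation}
The upper limit is equivalent to $\tau<1+P_1$, and also to $q<\beta P_2$. Let $C^*$ be the infimum of the values of $C_G$ for which $(C_1,R^*)$ is achievable. Let $C_0^*$ be the infimum for which $(C_1,C_2)$ is achievable when the secrecy constraint is dropped.

In the scheme, transmitter $1$ precodes modulo a lattice whose cells have power $P_1$. If $q>1$, then $\beta\bs$ ranges over about $q^{N/2}$ cells. Transmitter $2$ can therefore use a capacity-achieving code with that many codewords in each coset, and forward the coset alone.

\begin{theorem}\label{th:ach}
Under \eqref{eq:range}, both $C^*$ and $C_0^*$ are at most
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\half\log(1+P_2)-\half\log^+q.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

\section{Lower Bounds on the Link Rate}\label{sec:conv}
The link message may be any random hash of the codeword, and transmitter $1$ need not use a known form of precoding. The converse handles this in three stages.

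First, optimality forces receiver $1$ to learn $\bx+\beta\bs$ in mean square. Given $W_1$, a normalized and slightly blurred version $\bu$ of this vector carries at most $\half\log(1+q)$ nats per symbol. Second, the part of $\bs$ orthogonal to $\bu$, with a specific amount of noise added, is almost Gaussian given $\bu$. Third, the sign of almost Gaussian noise can be reversed without changing mutual information rates. The reversal turns an observation of $\bu$ that resembles $\bs$, whose entropy is known, into one that resembles $\bx$. This shows how much $\bx$ reveals about $\bu$, and hence how much information has crossed the link.

\subsection{Weak/moderate interference regime}
\begin{theorem}\label{th:weak}
If \eqref{eq:range} holds and $q\le P_2/(P_2+2)$, then
\begin{equation}
C^*=C_0^*=\half\log(1+P_2).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}
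\textit{Remarks:}
\begin{itemize}
\item For the symmetric channel, the condition on $q$ reads $\INR\le\SNR+1/(2+\SNR)$. It includes every $0<\INR\le\SNR$. If $\SNR\le(\sqrt5-1)/2$, it includes all of \eqref{eq:range}.
\item The required rate exceeds $R^*$. It equals the confidential rate plus the rate of the dummy randomness in the wiretap code.
\end{itemize}

\subsection{High interference regime}
\begin{theorem}\label{th:high}
If \eqref{eq:range} holds and $q(P_2-q)\ge1+P_2$, then $q>1$ and
\begin{equation}
C^*=C_0^*=\half\log\frac{(1+P_2)(1+P_1)^2}{P_1Q}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}
\textit{Remark:} For $P_1=P_2=P$, the condition is $Q\big((1+P)^2-Q\big)\ge(1+P)^5/P^2$. At both $Q=P+5$ and $Q=P^2+P-4$, the left side exceeds the right by $P^2-9P-30-5/P-1/P^2$, which is positive for $P\ge12$. By concavity in $Q$, the theorem applies whenever
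\[
\SNR\ge12\quad\text{and}\quad\SNR+5\le\INR\le\SNR^2+\SNR-4.
\]

\subsection{The remaining parameters}
For fixed $P_1$ and $P_2$, Theorems~\ref{th:weak} and \ref{th:high} leave out at most two intervals of $Q$. The next bound covers them.
\begin{theorem}\label{th:all}
Under \eqref{eq:range},
\begin{equation}
\min\{C^*,C_0^*\}\ge
\begin{cases}\half\log(1+P_2-q),&q\le1,\\ \half\log(P_2/q),&q\ge1.\end{cases}
\end{equation}
In particular, both rates lie between $\Gamma-\half\log(1+1/P_2)$ and $\Gamma$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}
\textit{Remark:} Since $q<\beta P_2$, this bound stays away from zero as $Q$ increases to $P_2(1+P_1)$. At that value, $(C_1,C_2)$ is achievable without secrecy and without a link \cite{Carleial}. Hence $C_0^*$ jumps at the very strong interference threshold.

\subsection{Relation between the deterministic and Gaussian models}
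The deterministic model has $m\approx\half\log_2\SNR$ direct levels, $n\approx\half\log_2\INR$ cross levels, and a link of $C$ bits. Put $\alpha=n/m$. By \cite{MML-outer,MML}, its corner point is $(m,m)$ for $\alpha\le1$ and $(m,2m-n)$ for $1<\alpha<2$. The tight sum-rate bounds are $2m-n+C$ and $m+C$, respectively. The least link rates are therefore $n$ and $2m-n$.

Now let $\INR=\SNR^\alpha$ with $\alpha$ fixed and $\SNR\to\infty$. For $1<\alpha<2$, Theorem~\ref{th:high} gives $C^*=\half\log(\SNR^2/\INR)+o(1)$, which matches $2m-n$. For $0<\alpha<1$, Theorem~\ref{th:weak} gives about $m$ bits instead of $n$. The difference consists of the $m-n$ levels below the noise at receiver $1$. The deterministic model discards these levels, but at the exact Gaussian corner they are paid for in full.

\section{Numerical Results and Discussion}\label{sec:num}
Table~\ref{tab} uses $\SNR=100$. The columns $\INR=25$ and $\INR=225$ are the Gaussian examples of \cite{MML-outer}. Each sum-rate bound there has the form $R_1+R_2\le K+C_G$ with $K\ge C_1$, so it cannot give more than $C^*\ge R^*$. At $\INR=25$, for instance, \cite[Theorem~5]{MML-outer} gives $C^*\ge2.19$ bits, while the true value is $3.33$ bits.

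\begin{table}[h]
\centering
\caption{Rates in bits per channel use at $\SNR=100$.}\label{tab}
\begin{tabular}{l|ccccc}
$\INR$&1&25&100&225&2500\\\hline
Confidential rate $R^*$&3.32&3.17&2.83&2.48&0.99\\
Least link rate $C^*$&3.33&3.33&3.33&2.76&1.02\\
Deterministic prediction (unrounded)&0&2.32&3.32&2.74&1.00
\end{tabular}
\end{table}

At this SNR, the uncertainty left by Theorem~\ref{th:all} in the two exceptional intervals is below $0.008$ bit. The secrecy capacity region is closed, so for $C_G<C^*$ it misses a whole neighborhood of $(C_1,R^*)$. The proofs do not quantify the size of that neighborhood.

\section{Conclusions}\label{sec:concl}
The least link rate that attains the secure corner point of the Gaussian Z-IC was found exactly under the conditions of Theorems~\ref{th:weak} and \ref{th:high}, and within $\half\log(1+1/P_2)$ in the rest of \eqref{eq:range}. Under the first condition nothing improves on forwarding the whole codeword. Under the second nothing improves on forwarding its lattice coset. It remains open whether $C^*=\Gamma$ in the exceptional intervals, and what confidential rate is possible at $R_1=C_1$ when $C_G<C^*$.

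\appendices
\section{Two Known Tools}
Call a sequence of vectors $\br$ \emph{almost Gaussian of variance $\sigma^2$ given $\omega$} if
\[
\E\|\br\|^2\le N\sigma^2+o(N)\quad\text{and}\quad h(\br|\omega)\ge\tfrac N2\log(2\pi e\sigma^2)-o(N).
\]
The property persists if $\omega$ is replaced by a function of $\omega$. By the conditional entropy power inequality (EPI), $c\br+c'\bz$ with fresh noise $\bz$ is then almost Gaussian of variance $c^2\sigma^2+c'^2$. The first lemma is a conditional form of the argument in \cite{PW}.

\begin{lemma}\label{lem:cont}
Let $\E\|\bd\|^2=O(N)$, and let $\br$ be almost Gaussian of variance $\sigma^2>0$ given $(\bd,\omega)$. Let $\bg\sim\mathcal N(0,\sigma^2I)$ be independent of $(\bd,\omega)$. Then $h(\bd+\br|\omega)=h(\bd+\bg|\omega)+o(N)$.
\end{lemma}
\begin{IEEEproof}
The average divergence $\Delta=\E\,D(P_{\br|\bd,\omega}\|P_{\bg})$ is $o(N)$. Let $p_\omega$ be the density of $\bd+\bg$ given $\omega$. By data processing,
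\[
0\le-\E\log p_\omega(\bd+\br)-h(\bd+\br|\omega)\le\Delta.
\]
Talagrand's inequality \cite{Tal}, applied for each value of $(\bd,\omega)$, couples $\br$ and $\bg$ so that $\E\|\br-\bg\|^2\le2\sigma^2\Delta$. By \cite[Proposition~2]{PW},
\[
\|\nabla\log p_\omega(\by)\|\le\sigma^{-2}\big(3\|\by\|+4\E[\|\bd\|\mid\omega]\big).
\]
Integrating along the segment from $\bd+\bg$ to $\bd+\br$ and using Cauchy--Schwarz gives
$\E|\log p_\omega(\bd+\br)-\log p_\omega(\bd+\bg)|=O(\sqrt{N\Delta})=o(N)$.
\end{IEEEproof}

\begin{lemma}\label{lem:mmse}
Let $\bd,\bd'$ have finite second moments, let $\bz$ be independent of $(\bd,\bd',\omega)$, and put $\by=\bd+\bz$. Then
\begin{align}
h(\bd'+\bz|\omega)-h(\by|\omega)&\le\half\big[\mmse(\bd'|\by,\omega)-\mmse(\bd|\by,\omega)\big],\label{eq:tangent}\\
h(\by|\omega)-h(\bz)&\ge-\tfrac N2\log\big(1-\tfrac1N\mmse(\bd|\by,\omega)\big).\label{eq:stam}
\end{align}
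\end{lemma}
\begin{IEEEproof}
For any joint input law, the mutual information of parallel Gaussian channels is concave in the vector of SNRs, and each partial derivative is half the MMSE of the corresponding input \cite[Sec.~IV]{PP}, \cite{GSV}. Hence
\[
F(\lambda)=I\big(\bd,\bd';\sqrt{1-\lambda}\,\bd+\bz,\sqrt\lambda\,\bd'+\bz'\mid\omega\big)
\]
is concave on $[0,1]$, and \eqref{eq:tangent} is the inequality $F(1)-F(0)\le F'(0^+)$.

For each value of $\omega$, the Fisher information $J$ of $\by$ equals $N$ minus the MMSE of $\bd$ \cite{GSV}. Stam's isoperimetric inequality gives $h(\by)\ge\frac N2\log(2\pi eN/J)$ \cite{DCT}. Averaging over $\omega$ with Jensen's inequality yields \eqref{eq:stam}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:corner}}\label{app:corner}
Take reliable codes with $R_1\to C_1$. Since $W_1$ is independent of $(W_2,\bs)$, Fano's inequality gives
\[
NC_1-o(N)\le I(W_1;\by_1)\le I(W_1;\by_1|W_2,\bs)\le h(\bx+\bz_1|W_2,\bs)-h(\bz_1).
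\]
Therefore
\begin{equation}\label{eq:G1}
\bx+\bz_1\text{ is almost Gaussian of variance }1+P_1\text{ given }(W_2,\bs).
\end{equation}
Also $h(\bx+\bz_1|\bs)\le\frac N2\log2\pi e\big(1+P_1-\frac1N\E\|\E[\bx|\bs]\|^2\big)$. It follows that $\E\|\E[\bx|\bs]\|^2=o(N)$, so $\E\langle\bx,\bs\rangle=o(N)$. For all constants $c_1,c_2$, this gives
\begin{equation}\label{eq:cov}
\E\|c_1\bx+c_2\bs\|^2\le N(c_1^2P_1+c_2^2Q)+o(N).
\end{equation}
Define $\phi(c_1,c_2)=\half\log\big(1+c_2^2Q/(1+c_1^2P_1)\big)$. By \eqref{eq:cov},
\begin{equation}\label{eq:leak}
I(\bx,\bs;\by_1|W_1)=h(\by_1)-I(W_1;\by_1)-h(\bz_1)\le N\phi(1,1)+o(N).
\end{equation}
Secrecy has not been used in \eqref{eq:G1}--\eqref{eq:leak}.

Let $\bg\sim\mathcal N(0,(1+P_1)I)$ be independent of $(W_2,\bs)$. Lemma~\ref{lem:cont}, with $\omega$ trivial and with $\omega=W_2$, gives $I(W_2;\by_1)=I(W_2;\bs+\bg)+o(N)$. Reliability and secrecy of $W_2$ now imply
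\[
NR_2\le I(W_2;\by_2)-I(W_2;\bs+\bg)+o(N).
\]
If $\tau\ge1+P_1$, the difference is nonpositive, so $R_2=0$. Otherwise $\bs+\bg$ is a degraded version of $\by_2$, and the difference is at most $I(\bs;\by_2)-I(\bs;\bs+\bg)$. Write $h(\by_2)=\frac N2\log(2\pi e\nu)$, where $\nu\le Q+\tau$. The EPI gives
\[
R_2\le\half\log\frac{(1+P_1)\,\nu}{\tau(\nu+1+P_1-\tau)}+o(1).
\]
The first term is strictly increasing in $\nu$ and equals $R^*$ at $\nu=Q+\tau$. This proves the theorem. It also shows that, under \eqref{eq:range}, codes approaching $(C_1,R^*)$ satisfy
\begin{equation}\label{eq:G2}
\by_2\text{ is almost Gaussian of variance }Q+\tau.
\end{equation}
Codes approaching $(C_1,C_2)$ without secrecy satisfy \eqref{eq:G2} directly by Fano's inequality.

\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}
Fix $C_G>\Gamma$. By \cite{ELZ}, there are lattices $\Lambda\subset\mathbb R^k$, $k\to\infty$, that are good both for covering and for coding. Scale them to covering radius $\sqrt{kP_1}$. Their Voronoi cells $\mathcal V$ then satisfy $|\mathcal V|^{2/k}\to2\pi eP_1$, and for each $\sigma^2<P_1$ an $\mathcal N(0,\sigma^2I_k)$ vector lies in $\mathcal V$ with probability tending to one.

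\emph{Step 1: one block of $k$ symbols.} Let $S\sim\mathcal N(0,QI_k)$, let $\Theta$ be independent of $S$ and uniform on $\mathcal V$, and put
\[
T=\beta S\bmod\Lambda,\qquad X=(\Theta-T)\bmod\Lambda.
\]
Then $\|X\|^2\le kP_1$. Let $Y_1=X+S+Z_1$ and $Y_2$ be the outputs. As in \cite{ESZ}, $\Theta-\beta Y_1$ is congruent modulo $\Lambda$ to $(1-\beta)X-\beta Z_1$, whose power is at most $\beta$. Hence
\begin{equation}\label{eq:rate1}
I(\Theta;Y_1)\ge\log|\mathcal V|-\tfrac k2\log(2\pi e\beta)=kC_1-o(k).
\end{equation}

Given $Y_2$, the vector $\beta S$ is a translate of $G\sim\mathcal N(0,\sigma^2I_k)$, where $\sigma^2=qP_1/(1+P_2)<P_1$. Let $\lambda$ be the lattice point nearest to $G$. Since $h(G)\le h(G\bmod\Lambda)+H(\lambda)$,
\[
I(T;Y_2)\le\log|\mathcal V|-h(G)+H(\lambda)=\tfrac k2\log\frac{1+P_2}{q}+H(\lambda)+o(k).
\]
To bound $H(\lambda)$, put $K=\lceil\|\lambda\|/\sqrt{kP_1}\rceil$. Because $\|\lambda\|\le2\|G\|$ and $\Pr(\lambda\ne0)\to0$, Cauchy--Schwarz gives $\E K\to0$, and so $H(K)\to0$. For $\ell\ge1$, the cells of the lattice points of norm at most $\ell\sqrt{kP_1}$ lie in a ball of radius $(\ell+1)\sqrt{kP_1}$. For large $k$ there are thus at most $(2\ell+2)^k\le e^{2k\ell}$ such points. Therefore $H(\lambda)\le H(K)+2k\,\E K=o(k)$. Combining this with $I(T;Y_2)\le I(S;Y_2)=kC_2$ gives $I(T;Y_2)\le k\Gamma+o(k)$. Fix a large $k$ with $I(T;Y_2)<kC_G$.

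\emph{Step 2: a reliable code.} Use $L$ blocks, so that $N=kL$. Draw i.i.d.\ codewords $\Theta^L(w_1)$ and $\lfloor e^{NC_G}\rfloor$ i.i.d.\ sequences $T^L(v)$. Give each message $w_2$ an independent uniform index $v(w_2)$, and draw $S^L(w_2)$ letter by letter from $P_{S|T}$ given $T^L(v(w_2))$. The link carries $v(w_2)$, from which transmitter $1$ forms $X^L$.

Over the ensemble the transmitted letters are i.i.d., so receiver $1$ can decode at any rate below $I(\Theta;Y_1)/k$. At receiver $2$, a wrong codeword with a different index is independent of the output. With probability at most $2e^{-NC_G}$ it has the same index, and it is then conditionally independent of the output given $T^L$. Threshold decoding on the unconditional and conditional information densities therefore has error probability at most
\[
o(1)+e^{NR_2+L\epsilon}\big(e^{-LI(S;Y_2)}+2e^{-NC_G-LI(S;Y_2|T)}\big)
\]
for any fixed $\epsilon>0$. Since $kC_G+I(S;Y_2|T)>I(S;Y_2)=kC_2$, every $R_2<C_2$ is reliable.

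To meet the power constraint, run this construction with the variance of $S$ slightly below $Q$, and replace codewords of energy above $NQ$ by zero. This affects a vanishing fraction of the codewords and changes the rate bounds arbitrarily little. By \eqref{eq:rate1}, there are deterministic codes approaching $(C_1,C_2)$ in which every codeword obeys the power constraint. Thus $C_0^*\le\Gamma$.

\emph{Step 3: secrecy.} Regard one such code as a single use of a memoryless channel, whose inputs are its independent uniform messages $M_1,M_2$. By Fano's inequality and \eqref{eq:leak},
\[
I(M_i;\by_i)\ge NC_i-o(N),\qquad I(M_2;\by_1|M_1)\le N\phi(1,1)+o(N).
\]
Apply the wiretap construction of \cite{LMSY} over $B$ uses of this channel. User $1$ has a random code of rate just below $I(M_1;\by_1)$. User $2$ has a random code of total rate just below $I(M_2;\by_2)$, indexed by $W_2$ and by a dummy message $W'$ of rate $R'$ just below $I(M_2;\by_1|M_1)$. Both receivers decode, and $W'$ is decodable from $(\by_1^B,W_1,W_2)$. Averaged over the codebooks,
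\begin{align*}
I(W_2;\by_1^B)&\le I(W_2,W';\by_1^B|W_1)-I(W';\by_1^B|W_1,W_2)\\
&\le B\big[I(M_2;\by_1|M_1)-R'\big]+o(B).
\end{align*}
The leakage rate is thus arbitrarily small. The power and link constraints hold in every inner block, and the rates approach $(C_1,C_2-\phi(1,1))=(C_1,R^*)$. Hence $C^*\le\Gamma$.

\section{Proofs of Theorems~\ref{th:weak}--\ref{th:all}}\label{app:conv}
Assume \eqref{eq:range}. Take codes with link rate $C_G$ that approach $(C_1,R^*)$ with secrecy, or $(C_1,C_2)$ without it. In both cases \eqref{eq:G1}--\eqref{eq:G2} hold, and no other consequence of optimality is needed.

\subsection{Entropy of artificial outputs}
\begin{lemma}\label{lem:out}
Let $\bj=c_1\bx+c_2\bs+\sigma\bz$, where $\sigma>0$, and put $\mu=c_2^2Q/(c_1^2P_1+\sigma^2)$. If $|c_1|\le\sigma$ and $\mu\le P_2$, then
\[
I(\bx,\bs;\bj|W_1)=h(\bj|W_1)-h(\sigma\bz)\ge\tfrac N2\log(1+\mu)-o(N).
\]
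\end{lemma}
\begin{IEEEproof}
Since $W_1$ and $\bs$ are independent, the left side is at least $I(\bs;\bj)$. Jointly with $\bs$, the vector $c_1\bx+\sigma\bz$ is distributed as $c_1(\bx+\bz_1)$ plus independent Gaussian noise. By \eqref{eq:G1}, it is almost Gaussian of variance $c_1^2P_1+\sigma^2$ given $\bs$. Lemma~\ref{lem:cont} then gives $I(\bs;\bj)=h(c_2\bs+\bg)-h(\bg)+o(N)$, with $\bg$ Gaussian of that variance. Since $\mu\le P_2$, the vector $c_2\bs+\bg$ is distributed as $c_2\by_2$ plus independent Gaussian noise. By \eqref{eq:G2} it is almost Gaussian, which gives the claim.
\end{IEEEproof}

\subsection{What receiver 1 learns}
Let $\kappa=Q/(1+P_1+Q)$.
\begin{lemma}\label{lem:rigid}
Let $\omega$ consist of $W_1$ and possibly a noisy observation of $(\bx,\bs)$ whose noise is independent of $\bz_1$. If $I(\bx,\bs;\by_1,\omega|W_1)\le N\phi(1,1)+o(N)$, then
\[
\mmse(\bx+\beta\bs|\by_1,\omega)=o(N),\qquad \mmse(\bx+\bs|\by_1,\omega)=\frac{N\kappa}{1+P_1}+o(N).
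\]
\end{lemma}
\begin{IEEEproof}
For $c=(c_1,c_2)$, put $M_N(c)=\frac1N\mmse(c_1\bx+c_2\bs|\by_1,\omega)$. These are positive semidefinite quadratic forms with bounded coefficients. Let $M$ be any subsequential limit, with matrix $(M_{ij})$.

Since $\tau<1+P_1$, Lemma~\ref{lem:out} applies with $\sigma=1$ to all $c$ near $(1,1)$ with $c_1\le1$. It gives
\[
I(\bx,\bs;c_1\bx+c_2\bs+\bz_1,\omega|W_1)\ge N\phi(c)-o(N).
\]
Subtract the hypothesis. By the chain rule, the left side becomes $h(c_1\bx+c_2\bs+\bz_1|\omega)-h(\by_1|\omega)$. Then \eqref{eq:tangent} yields
\[
\phi(c)-\phi(1,1)\le\half\big[M(c)-M(1,1)\big].
\]
So $\half M-\phi$ has a local minimum at $(1,1)$ on the half-plane $c_1\le1$. At that point $\partial_1\phi=-\beta\kappa$ and $\partial_2\phi=\kappa$. Hence
\[
M_{11}+M_{12}\le-\beta\kappa,\qquad M_{12}+M_{22}=\kappa.
\]
Estimating $\bs$ by $\kappa\by_1$ and using \eqref{eq:cov} gives $M_{22}\le\kappa(1+P_1)$. In the semi-inner product defined by $M$, the vectors $e=(1,1)$ and $f=(0,1)$ therefore satisfy
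\[
\langle e,f\rangle=\kappa,\qquad\langle e,e\rangle\le\frac{\kappa}{1+P_1},\qquad\langle f,f\rangle\le\kappa(1+P_1).
\]
Cauchy--Schwarz forces equality in both bounds. It follows that $e-f/(1+P_1)=(1,\beta)$ has length zero. This holds for every limit $M$, which proves the lemma.
\end{IEEEproof}

Put $\ba=\bx/\sqrt{P_1}$ and $\bb=\beta\bs/\sqrt{P_1}$. Their powers are at most $1$ and $q$. By \eqref{eq:leak}, Lemma~\ref{lem:rigid} applies with $\omega=W_1$. One can thus choose $\epsilon_N>0$ tending to zero so slowly that $\mmse(\ba+\bb|\by_1,W_1)=o(N\epsilon_N^2)$. Define
\[
\bu=\ba+\bb+\epsilon_N\bz_0.
\]
The Gaussian entropy bound gives $I(\bx,\bs;\bu|\by_1,W_1)=o(N)$. So Lemma~\ref{lem:rigid} also applies with $\omega=(W_1,\bu)$. Using its second conclusion in \eqref{eq:stam},
\begin{align}
I(\bx,\bs;\bu|W_1)&=I(\bx,\bs;\by_1,\bu|W_1)-\big[h(\by_1|\bu,W_1)-h(\bz_1)\big]\nonumber\\
&\le N\phi(1,1)+\tfrac N2\log\Big(1-\frac{\kappa}{1+P_1}\Big)+o(N)\nonumber\\
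&=\tfrac N2\log(1+q)+o(N).\label{eq:Hu}
\end{align}

\subsection{The residual is almost Gaussian}
Recall that $q<\beta P_2$, and define
\[
\rho=\frac q{1+q},\qquad\eta=\frac q{P_2-q},\qquad\gamma=\rho+\eta=\frac{\rho(1+P_2)}{P_2-q}.
\]
Then $\eta<P_1$ and $\eta(1+P_2)=\gamma(1+q)$. For real $t$, put
\begin{align}
\br&=\bb-\rho\bu+\sqrt\eta\,\bz,\nonumber\\
\bj_t&=t\bu+\br=(t-\rho)\ba+(1+t-\rho)\bb+\sqrt\eta\,\bz+(t-\rho)\epsilon_N\bz_0.\label{eq:jt}
\end{align}
By \eqref{eq:cov}, $\E\|\br\|^2\le N\big(\rho^2+(1-\rho)^2q+\eta\big)+o(N)=N\gamma+o(N)$.

Take $t=\gamma$. Dropping the independent last term of \eqref{eq:jt} cannot raise the entropy, and it leaves $\eta\ba+(1+\eta)\bb+\sqrt\eta\,\bz$. Lemma~\ref{lem:out} applies to this vector, because $\eta/\sqrt{P_1}\le\sqrt\eta$ and $\mu=q(1+\eta)/\eta=P_2$. Thus
\begin{equation}\label{eq:split}
I(\bu;\bj_\gamma|W_1)+h(\br|\bu,W_1)=h(\bj_\gamma|W_1)\ge\tfrac N2\log(1+q)+\tfrac N2\log(2\pi e\gamma)-o(N).
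\end{equation}
The second term on the left is at most $\frac N2\log(2\pi e\gamma)+o(N)$. For the first,
\[
I(\bu;\bj_\gamma|W_1)\le I(\bu;\bx,\bs|W_1)+I(\bu;\bj_\gamma|\bx,\bs,W_1)\le\tfrac N2\log(1+q)+o(N),
\]
by \eqref{eq:Hu} and because $I(\bu;\bj_\gamma|\bx,\bs,W_1)=\frac N2\log(1+\eta\epsilon_N^2)$. By \eqref{eq:split}, both upper bounds are tight up to $o(N)$. In particular, $\br$ is almost Gaussian of variance $\gamma$ given $(\bu,W_1)$.

\subsection{Reversing the sign}
Let $\bg\sim\mathcal N(0,\gamma I)$ be independent of $(\bu,W_1)$, and set
\[
i(t)=\liminf_{N\to\infty}\tfrac1NI(\bu;t\bu+\bg|W_1).
\]
This function is even and is nondecreasing in $|t|$. By Lemma~\ref{lem:cont}, for every fixed $t$ of either sign,
\begin{equation}\label{eq:swap}
I(\bu;\bj_t|W_1)=I(\bu;t\bu+\bg|W_1)+o(N).
\end{equation}
Tightness in \eqref{eq:split} therefore gives
\begin{equation}\label{eq:ihigh}
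i(t)\ge\half\log(1+q)\qquad\text{for }t\ge\gamma.
\end{equation}

Next take $t=\rho$, for which $\bj_\rho=\bb+\sqrt\eta\,\bz$. Lemma~\ref{lem:out}, with $\mu=P_2-q$, gives $h(\bj_\rho|W_1)\ge\frac N2\log2\pi e(q+\eta)-o(N)$. By Lemma~\ref{lem:cont}, the same bound holds for $h(\rho\bu+\bg|W_1)$. Note that $q+\eta=\rho^2(1+q)+\gamma$. For $0\le t\le\rho$, the vector $t\bu+\bg$ is distributed as $(t/\rho)(\rho\bu+\bg)$ plus independent Gaussian noise of variance $\gamma(1-t^2/\rho^2)$. The conditional EPI gives
\begin{equation}\label{eq:ilow}
i(t)\ge\half\log\Big(1+\frac{t^2(1+q)}{\gamma}\Big)\qquad\text{for }0\le t\le\rho.
\end{equation}

These bounds are now applied to $\bj_{-t}$. By the chain rule,
\[
I(\bu;\bx|W_1)\ge I(\bu;\bj_{-t}|W_1)-I(\bu;\bj_{-t}|\bx,W_1).
\]
Given $\bx$, the term in $\ba$ can be removed from $\bj_{-t}$. What remains has power at most $(1-\rho-t)^2q+\eta+o(1)$. Also $h(\bj_{-t}|\bu,\bx,W_1)\ge h(\sqrt\eta\,\bz)$. Using \eqref{eq:swap} and $i(-t)=i(t)$,
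\begin{equation}\label{eq:ux}
\liminf_{N\to\infty}\tfrac1NI(\bu;\bx|W_1)\ge i(t)-\half\log\big(1+(1-\rho-t)^2(P_2-q)\big).
\end{equation}

\subsection{The link rate}
Given $(W_1,v)$, the vectors $\bx$ and $\by_2$ are independent. Hence, for large $N$,
\begin{align*}
NC_G&\ge I(v;\by_2|W_1)\ge I(\bx;\by_2|W_1)=I(\bs;\by_2)-I(\bs;\by_2|\bx,W_1)\\
&\stackrel{(a)}{\ge}NC_2-I(\bs;\bu|\bx,W_1)-o(N)\\
&\stackrel{(b)}{\ge}NC_2-\tfrac N2\log(1+q)+I(\bu;\bx|W_1)-o(N).
\end{align*}
Step (a) uses \eqref{eq:G2}, together with the fact that $\bu-\ba=\bb+\epsilon_N\bz_0$ is eventually a less noisy Gaussian observation of $\bs$ than $\by_2$. Step (b) uses the chain rule and \eqref{eq:Hu}. Combining this with \eqref{eq:ux}, for every $t\ge0$,
\begin{equation}\label{eq:master}
C_G\ge\half\log\frac{1+P_2}{1+q}+i(t)-\half\log\big(1+(1-\rho-t)^2(P_2-q)\big).
\end{equation}
It remains to choose $t$.

\emph{Theorem~\ref{th:weak}.} Take $t=1-\rho=1/(1+q)$, so that the last term of \eqref{eq:master} vanishes. The inequality $t\ge\gamma$ is equivalent to $P_2-q\ge q(1+P_2)$, which is the hypothesis. Then \eqref{eq:ihigh} gives $C_G\ge C_2$, matching Theorem~\ref{th:ach}.

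\emph{Theorem~\ref{th:high}.} The hypothesis gives $q\ge(1+P_2)/(P_2-q)>1$. Take
\[
t=\frac\gamma q=1-\rho+\frac1{P_2-q}=\rho\,\frac{1+P_2}{q(P_2-q)}.
\]
The hypothesis says precisely that $t\le\rho$. So \eqref{eq:ilow} gives
\[
i(t)\ge\half\log\Big(1+\frac{1+P_2}{q(P_2-q)}\Big)=\half\log\frac{1+q}{q}+\half\log\Big(1+\frac1{P_2-q}\Big).
\]
The final term cancels the last term of \eqref{eq:master}. Thus $C_G\ge\half\log\big((1+P_2)/q\big)$, again matching Theorem~\ref{th:ach}.

\emph{Theorem~\ref{th:all}.} Take $t=1-\rho$. If $q\ge1$, then $t\le\rho$, and \eqref{eq:ilow} gives
\[
i(t)\ge\half\log\frac{P_2(1+q)}{q(1+P_2)}.
\]
If $q\le1$, then $t\ge\rho$, and
\[
i(t)\ge i(\rho)\ge\half\log\frac{(1+q)(1+P_2-q)}{1+P_2}.
\]
Substituting these into \eqref{eq:master} gives the two stated bounds. Each is at least $\Gamma-\half\log(1+1/P_2)$.

\end{document}
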